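# Sparse Approximation of Moving Images by Linear Splines: The Cost of the Delaunay Condition under Swirling Motion

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study videos in which a $\beta$-Hölder image, $0<\beta<1$, is carried along by a smooth motion. If every image point moves with constant velocity, linear splines over tetrahedralizations with $N$ vertices attain the squared $L^2$-error $N^{-\beta}$ of a single image. We prove that Delaunay tetrahedralizations, with co-spherical ties broken by perturbation, cannot attain this rate if the velocity gradient has non-real eigenvalues somewhere. For $\beta\le 1/2$ we determine their exact exponent, $\beta(4\beta+1)/(5\beta+1)$. For accelerated motions, both kinds of tetrahedralizations have the exponent $4\beta/5$.**

## I. Introduction

A sparse representation describes a signal $f$ by few elements of a dictionary,
$$f_N=\sum_{j=1}^N\alpha_j\varphi_j, \tag{1}$$
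and is judged by the decay of $\|f-f_N\|_{L^2}^2$. In adaptive thinning for images [3] and videos [5], the $\varphi_j$ are the hat functions on the Delaunay mesh of $N$ selected points. The decoder can rebuild this mesh from the points, so no connectivity is stored. One would like to know how much approximation power this restriction costs.

For bivariate $\alpha$-horizon functions, Demaret and Iske [4] showed that Delaunay triangulations attain the optimal rate $N^{-\alpha}$. Iske and Wagner [9] turned to videos with two aims: to keep the rate of images, and to keep it under the Delaunay condition. Their test functions jump across an arbitrary $\mathscr C^\alpha$ surface. They state the rate $N^{-\alpha}$, but their Lemma 1 bounds a *squared* distance, so that their corridor needs width $N^{-\alpha/2}$. This leads to $N^{-\alpha/2}$, the benchmark for such functions under polynomial depth search [11].

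That model treats time as a third space variable, whereas the frames of a video are largely deformations of one another. In this paper, we pose both questions of [9] for a $\beta$-Hölder image in smooth motion, where $0<\beta<1$. We call a motion *swirling* if its trajectories have constant velocities and its velocity gradient has non-real eigenvalues somewhere. The linear morph from an image to a rotated copy is an example. We obtain the following orders for the worst-case squared error, where Delaunay ties are broken as in Section II.

| motion | conformal | Delaunay |
|---|---|---|
| translation | $N^{-\beta}$ | $N^{-\beta+o(1)}$ |
| swirling, $\beta\le 1/2$ | $N^{-\beta}$ | $N^{-\beta(4\beta+1)/(5\beta+1)+o(1)}$ |
| swirling, $\beta>1/2$ | $N^{-\beta}$ | at least $N^{-6\beta/7-o(1)}$ |
| accelerated | $N^{-4\beta/5}$ | $N^{-4\beta/5+o(1)}$ |

The second row is our main result. To our knowledge, no such separation was known for a class of videos.

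The underlying geometry goes back to Schönhardt's twisted prism [13]. Edelsbrunner [6] proved that Delaunay complexes have no visibility cycles, and Erickson [8] used this to exclude "screws" of three edges and to bound the complexity of Delaunay tetrahedralizations. Exact conformity to prescribed edges can be expensive already in the plane [7]. An $L^2$-approximation, however, may violate every prescribed edge and may be poor on small sets. We therefore need an integral form of the obstruction, together with a construction that exploits those small sets. For anisotropic approximation without the Delaunay condition, see [12] for smooth functions and [1] for transport problems.

Section II fixes the spline spaces and the video model. Section III treats conformal tetrahedralizations, and then proves the lower and upper bounds for Delaunay tetrahedralizations. Section IV gives an example and lists the cases that remain open.

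## II. Linear Splines and Moving Images

Let $\Omega=[0,1]^3$, with points $x=(m,t)$, $m\in\mathbb R^2$. A (conformal) *tetrahedralization* $\mathcal T$ is a finite face-to-face decomposition of $\Omega$ into tetrahedra. We write $\mathcal S_{\mathcal T}$ for the continuous functions that are affine on each of them.

In a *Delaunay tetrahedralization*, no open circumball contains a vertex. If five vertices lie on an empty sphere, this condition may not determine the mesh. We assume that such ties are broken by a small perturbation of the lifted heights $|y|^2$. Equivalently, we require $\mathcal T$ to be *regular*: its tetrahedra are the maximal affine pieces of a convex function $\Psi$. This is automatic if there are no ties, and every vertex set admits such a choice [2].

*Definition 1:* A *motion* is a smooth family of diffeomorphisms $\Phi_t$ of $\mathbb R^2$, for $t$ in a neighbourhood of $[0,1]$, with $\Phi_0=\mathrm{id}$. Its *label map* is $\Lambda(m,t)=\Phi_t^{-1}(m)$. The motion is

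- *inertial* if $\Phi_t(a)=a+t\,b(a)$, and a *translation* if moreover $b$ is constant;
- *swirling* if it is inertial and $Db(\Lambda x)$ has non-real eigenvalues for some $x\in\Omega$;
- *accelerated* if $(\partial_t^2\Phi_t)(\Lambda x)\ne0$ for some $x=(m,t)\in\Omega$. □

The eigenvalue condition is the Okubo–Weiss criterion for a vortex [14].

Fix $\beta\in(0,1)$ and put $q=2\beta$. A *moving image* is a function $f=F\circ\Lambda$ with $|F(a)-F(a')|\le|a-a'|^\beta$ on $\mathbb R^2$. For $N\ge8$ let
$$E_N=\sup_F\ \inf_{\mathcal T}\ \inf_{f_N\in\mathcal S_{\mathcal T}}\|F\circ\Lambda-f_N\|^2_{L^2(\Omega)},$$
where $\mathcal T$ has at most $N$ vertices. Define $E_N^{\mathcal D}\ge E_N$ in the same way with Delaunay tetrahedralizations only. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\Phi$, on $\beta$, and on a parameter $\delta$ where it occurs.

For $x\in\Omega$ we set
$$w(x)=\max_{T\ni x}\operatorname{diam}\Lambda(T),\qquad d(x)=\max_{T\ni x}\operatorname{diam}T,$$
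and call $w$ the *drift* of $\mathcal T$. The spline interpolant $f_N$ of a moving image satisfies
$$|f-f_N|^2\le w^q. \tag{2}$$

The points with $w\lesssim h$ and $d\lesssim\ell$ that share a tetrahedron with a given vertex have labels within $O(h)$, and times within $O(\ell)$, of that vertex. They fill a volume $O(h^2\ell)$. Hence
$$\big|\{w\lesssim h,\ d\lesssim\ell\}\big|\gtrsim1\quad\Longrightarrow\quad N\gtrsim h^{-2}\ell^{-1}. \tag{3}$$

## III. N-Term Approximation of Moving Images

### A. Rates for Conformal Tetrahedralizations

We first construct an image of Weierstrass type for which (2) can be reversed in the mean. Let $\Delta$ be a reference tetrahedron.

*Lemma 1:* There is an image $F_*$ with the following property. If $G:\Delta\to\mathbb R^2$ satisfies $\|DG\|_\infty\le C_0$ and $\|D^2G\|_\infty\le C_0\|DG\|_\infty$, then
$$\int_\Delta|F_*\circ G-p|^2\ge c(C_0)\,\|DG\|_\infty^{q}\quad\text{for all affine }p.$$

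*Proof:* Let $\phi(a)=\cos a_1+2\cos a_2$. Its restriction to a line is analytic, bounded and non-constant, so it is affine on no segment. By periodicity and compactness, its $L^2$-distance from the affine functions on any unit segment is at least some $c_0>0$.

Let $F_*$ be a small multiple of $\sum_{j\ge0}K^{-j\beta}\phi(K^ja)$, which is $\beta$-Hölder since $\beta<1$. On a segment of length $\lambda=K^{-j}$, the terms of index different from $j$ oscillate in total by
$$O\big(\lambda^\beta(K^{\beta-1}+K^{-\beta})\big).$$
So for large $K$, the root mean square distance of $F_*$ from the affine functions on this segment is $\gtrsim\lambda^\beta$. By Hölder continuity, this persists along any parametrized curve that stays within $c_1\lambda$ of the linearly parametrized segment, for some $c_1>0$.

Put $g=\|DG\|_\infty$. There is a cube in $\Delta$, of size depending only on $C_0$, with an edge direction $\xi$ such that $|\partial_\xi G|\ge g/2$ on the cube. For a small $\kappa=\kappa(C_0)$, choose $\lambda=K^{-j}\in(\kappa g/K,\kappa g]$.

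Cut each line of the cube in direction $\xi$ into consecutive pieces, where the piece starting at $y$ has length $\lambda/|\partial_\xi G(y)|\le2\kappa$. The complete pieces cover at least half of the line. On each of them, $G$ is within $2C_0\kappa\lambda\le c_1\lambda$ of a segment of length $\lambda$. Summing over the pieces and integrating over the lines gives the claim. ■

*Lemma 2:* Let $f_*=F_*\circ\Lambda$ and $f_N\in\mathcal S_{\mathcal T}$.

(a) If $\Phi$ is inertial, then $\int_\Omega w^q\lesssim\|f_*-f_N\|_{L^2}^2$.

(b) If $\Phi$ is accelerated, then $\int_{B_0}(w+d^2)^q\lesssim\|f_*-f_N\|_{L^2}^2$ for a ball $B_0$ independent of $\mathcal T$.

*Proof:* Let $X=((\partial_t\Phi_t)\circ\Lambda,1)$ be the tangent field of the trajectories. Differentiating $\Lambda(\Phi_t(a),t)=a$ gives
$$D\Lambda\,X=0,\qquad D^2\Lambda(X,X)=-D_m\Lambda\,\partial_t^2\Phi .$$
Since $D_m\Lambda$ is invertible, every vector splits as $y=y_3X+y'$ with $|y'|\lesssim|D\Lambda\,y|$.

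(a) Here $D^2\Lambda(X,X)=0$, so $|D^2\Lambda(y,y)|\lesssim|y|\,|D\Lambda\,y|$. Thus Lemma 1 applies to the pullback $G$ of $\Lambda|_T$ to $\Delta$, for every $T\in\mathcal T$. Moreover $\|DG\|_\infty\gtrsim\operatorname{diam}\Lambda(T)$. Now sum over $T$.

(b) Choose $B_0$ so that its double lies in $\Omega$ and $|D^2\Lambda(X,X)|\gtrsim1$ there. If $x\in T\cap B_0$, let $T'=x+\kappa(T-x)$ with a small constant $\kappa$, and let $y$ be a longest edge vector of $T'$.

Suppose that $|D\Lambda\,y|\le|y|^2$ at an endpoint of this edge. Then $|y'|\lesssim|y|^2$, so $|D^2\Lambda(y,y)|\gtrsim|y|^2$ at that point. As $D^2\Lambda(y,y)$ varies by $O(|y|^3)$, the vector $D\Lambda\,y$ changes by $\gtrsim|y|^2$ along the edge.

In either case, the pullback $G$ of $\Lambda|_{T'}$ satisfies $\|DG\|_\infty\gtrsim|y|^2\gtrsim\|D^2G\|_\infty$. Taylor's formula at $x$ then gives $\|DG\|_\infty\gtrsim\operatorname{diam}\Lambda(T)+(\operatorname{diam}T)^2$. Apply Lemma 1 on $T'$, use $|T'|=\kappa^3|T|$, and sum. ■

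*Proposition 1:* We have $E_N\asymp N^{-\beta}$ for inertial motions and $E_N\asymp N^{-4\beta/5}$ for accelerated motions.

*Proof:* Write $\|f_*-f_N\|_{L^2}^2=h^q$. By Lemma 2 and Chebyshev's inequality, (3) applies with $\ell=1$ in the inertial case and with $\ell=\sqrt h$ in the accelerated case. This proves the lower bounds.

For the upper bounds, take a large square $R$ whose interior contains $\Lambda(\Omega)$. Divide $R\times[0,1]$ into boxes of size $h\times h\times\tau$, and use the Kuhn triangulation of this grid. Let $\Theta_h$ be the piecewise affine interpolant of $\Theta(a,t)=(\Phi_t(a),t)$. Then
$$|\Theta_h-\Theta|\lesssim h^2+h\tau+\tau^2\sup|\partial_t^2\Phi| .$$
This is $O(h)$ if $\tau\asymp\sqrt h$, and also if $\Phi$ is inertial and $\tau$ is a small constant.

The map $\Theta_h$ preserves $t$. Its partial derivatives in $a$ are difference quotients of $\Theta$, so they are within $O(h+\tau)$ of those of $\Theta$. Since the $\Phi_t$ are uniformly bi-Lipschitz on $R$, the map $\Theta_h$ is injective. Its image contains $\Omega$, by the winding number of $\partial R$ in each time slice.

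The image tetrahedra therefore form a complex with drift $O(h)$. Intersect them with $\Omega$, and triangulate the resulting polytopal complex without new vertices [2]. This gives $O(h^{-2}\tau^{-1})$ vertices and tetrahedra, and (2) completes the proof. ■

### B. A Lower Bound for Delaunay Tetrahedralizations

A long Delaunay tetrahedron has a large empty circumball. Inside this ball, every tetrahedron of small drift is long, and $\Psi$ is affine along it. We show that a convex function cannot be affine along most lines of a swirling family, even approximately.

We identify $\mathbb R^2$ with $\mathbb C$, and write $\mathbb D(z,r)$ for closed discs and $\mathbb D_r=\mathbb D(0,r)$.

*Lemma 3:* Let $\mu\in\mathbb R$, $\omega\ne0$, let $\theta>0$ be small, and put $\lambda_\pm=1\pm\theta(\mu+i\omega)$. Let $\Psi$ be convex and piecewise affine on $\mathbb D_6\times[-\theta,\theta]$, but not affine on $\mathbb D_1\times\{0\}$.

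Let $e:\mathbb D_4\to[0,\infty)$ be measurable. Suppose that whenever $e(m)<\theta$, there are points $p_\pm$ with $|p_\pm-m|\le e(m)$ such that the segment from $(\lambda_-p_-,-\theta)$ to $(\lambda_+p_+,\theta)$ contains $(m,0)$, and $\Psi$ is affine on this segment. Then
$$A:=\int_{\mathbb D_4}\min(e,\theta)\ \gtrsim\ \frac{\theta^2}{\log(1/\theta)},$$
uniformly for $(\mu,\omega)$ in compact subsets of $\mathbb R\times(\mathbb R\setminus\{0\})$.

*Proof:* Put $\sigma=\theta^2\omega^2/2$. We may assume $A\le\eta\sigma$ for a small constant $\eta$. Call $m$ *good* if $e(m)<\theta$. The other points have measure at most $A/\theta$.

*Step 1: Normalization.* Let $\kappa=1/200$ and choose a good point in $\mathbb D_\kappa$. After subtracting a supporting affine function there, we have $\Psi\ge0$, and $\Psi$ vanishes on the segment of this point. Consider the non-negative convex functions
$$u_0(m)=\Psi(m,0),\qquad u_\pm(m)=\Psi(\lambda_\pm m,\pm\theta),\qquad U=u_++u_- .$$
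For good $m$ we have
$$u_+(p_+)+u_-(p_-)=2u_0(m). \tag{4}$$
Let $\nu_\pm=(1\pm\theta\mu)/\lambda_\pm$. For small $\theta$ we have $|\nu_\pm|\le(1+\sigma/2)^{-1}$; this is where $\omega\ne0$ enters. Since $\lambda_++\lambda_-=\lambda_+\nu_++\lambda_-\nu_-=2$, the convexity of $\Psi$ gives, for $z\in\mathbb D_\kappa$,
$$2u_0(m)\le\sum_\pm u_\pm\big(z+\nu_\pm(m-z)\big). \tag{5}$$
With $z=0$, this shows $u_0\le U^*:=\max_{\mathbb D_1}U$ on $\mathbb D_1$. Hence $U^*>0$. Each $u_\pm$ has a zero in $\mathbb D_{2\kappa}$, so convexity gives $U\le12\kappa U^*$ on $\mathbb D_\kappa$.

*Step 2: Estimates on one circle.* Let $z\in\mathbb D_\kappa$ and $r\in[2,3]$. For a unit vector $n$, write
$$y=z+rn,\qquad m=z+(r+\sigma)n .$$
Let $\langle\cdot\rangle$ be the mean over $n$, and let $\partial_n$ and $\partial_\tau$ be the radial and tangential derivatives at $y$. Put
$$J=\langle\partial_nU(y)\rangle,\qquad H(z,r)=\max_{\mathbb D(z,r)}\max(u_+,u_-).$$
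We claim that $J>0$ and
$$U^*\lesssim J,\qquad \partial_nu_\pm\ge-U^*,\qquad|\partial_\tau u_\pm|\lesssim J,\qquad H(z,r)\lesssim J. \tag{6}$$

Since $U$ is non-negative and subharmonic, the Poisson formula gives $U^*\le7\langle U(y)\rangle$. Thus $U(z)\le\langle U(y)\rangle/2$. By convexity, $r\,\partial_nu_\pm\ge u_\pm(y)-u_\pm(z)$. This yields $J\ge\langle U(y)\rangle/6$ and the first two estimates, and hence $\langle|\partial_nu_\pm|\rangle\lesssim J$.

The periodic function $g(\varphi)=u_\pm(z+re^{i\varphi})$ satisfies $g''\ge-r\,\partial_nu_\pm$ in the sense of distributions. So $g'$ has total variation $O(J)$ and mean zero. This gives the third estimate. The fourth follows, because $u_\pm$ attains its maximum over the disc on the circle, where its mean is $O(J)$.

Finally, $(r+\sigma)|\nu_\pm|\le r$, and circular means of convex functions increase with the radius. So (5) implies
$$\langle2u_0(m)\rangle\le\langle U(y)\rangle,\qquad u_0(m)\le H(z,r). \tag{7}$$

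*Step 3: Discarding two kinds of circles.* Call $m\in\mathbb D_4$ *isolated* if the disc $(1-\theta)m+\theta\mathbb D_1$ contains no good point. These discs are disjoint for $3\theta$-separated points. Hence the isolated points are covered by $O(A/\theta^3)$ discs of radius $3\theta$. For each $z$, the set of $r$ for which the circle of radius $r+\sigma$ contains an isolated point has measure $O(A/\theta^2)=O(\eta)$.

Next, call $(z,r)$ *steep* if $H(z,r+\sigma/2)>2H(z,r)$. In this case, let $u\in\{u_+,u_-\}$ attain $H(z,r+\sigma/2)$ at $y_*=z+(r+\sigma/2)n_*$. Every subgradient of $u$ at $y_*$ is a non-negative multiple of $n_*$. Therefore $u>2H(z,r)$ on the half-plane $(p-y_*)\cdot n_*\ge0$.

For $n$ in an arc of length $\gtrsim\sqrt\sigma$ about $n_*$, the disc $\mathbb D(m,\sigma/4)$ lies in this half-plane. By (4) and (7), these points satisfy
$$e(m)\ge\sigma/4,\qquad \max(u_+,u_-)(m)>H(z,r). \tag{8}$$

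Conversely, fix $m$ and $r$, and let $g$ be a subgradient of $\max(u_+,u_-)$ at $m$. The second inequality in (8) forces $g\cdot(p-m)<0$ for all $p\in\mathbb D(z,r)$, that is, $g\cdot n>|g|\,r/(r+\sigma)$. This confines $n$ to an arc of length $O(\sqrt\sigma)$.

The substitution $(z,n)\mapsto(m,n)$ preserves measure. Thus, for each $r$, the steep centres $z$ have measure
$$\lesssim|\{e\ge\sigma/4\}|\le4A/\sigma\le4\eta .$$
For small $\eta$, we can therefore fix $r$ so that at least half of the centres $z\in\mathbb D_\kappa$ are of neither kind. We call them *admissible*.

For an admissible centre, convexity, $u_\pm\ge0$ and (6) give
$$\Gamma(y):=|\nabla u_+(y)|+|\nabla u_-(y)|\lesssim H(z,r+\sigma/2)/\sigma\lesssim J/\sigma. \tag{9}$$

*Step 4: The inequality on an admissible circle.* Put $\bar e=\min(e,\theta)$. For each $m$ on the outer circle, there are points $p_\pm$ with
$$|p_\pm-m|\le6\bar e(m),\qquad u_+(p_+)+u_-(p_-)\le2u_0(m)+2\bar e(m)U^*.$$
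For good $m$, this is (4). Otherwise, take the points $p_\pm$ belonging to a good point $\hat m\in(1-\theta)m+\theta\mathbb D_1$, and note that $u_0(\hat m)\le u_0(m)+\theta U^*$.

On the other hand, the tangent planes at $y=m-\sigma n$ give
$$u_+(p_+)+u_-(p_-)\ge U(y)+\sigma\,\partial_nU(y)-6\bar e(m)\Gamma(y).$$
Taking means and using (6) and (7), we obtain
$$\sigma\lesssim\big\langle\bar e(m)\,(1+\Gamma(y)/J)\big\rangle. \tag{10}$$

*Step 5: Averaging over the centres.* Integrate (10) over the admissible $z$, and substitute $z=m-(r+\sigma)n$. This gives
$$\sigma\lesssim\int_{\mathbb D_4}\bar e(m)\int\Big(1+\frac{\Gamma(m-\sigma n)}{J}\Big)\,dn\,dm,$$
where $J$ depends on $z$, and $n$ runs over the directions for which $z$ is admissible. It remains to bound the inner integral by $O(\log(1/\sigma))$.

Fix $m$ and $u\in\{u_+,u_-\}$. For large $L$, let $I_L$ be the set of these directions with $|\nabla u(m-\sigma n)|\ge LJ$. By (6), we have $\partial_nu>0$ and $|\partial_\tau u|\le(C/L)\,\partial_nu$ on $I_L$.

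Let $n_1,n_2\in I_L$ form the angle $\alpha$, and put $g_j=\nabla u(m-\sigma n_j)$. Monotonicity of $\nabla u$ gives
$$0\le g_1\cdot(n_2-n_1)+g_2\cdot(n_1-n_2)\le(g_1\cdot n_1+g_2\cdot n_2)\Big(\cos\alpha-1+\frac CL\sin\alpha\Big).$$
Hence $\alpha\lesssim1/L$, and so $|I_L|\lesssim1/L$. By (9), $I_L$ is empty once $L$ exceeds a constant multiple of $1/\sigma$. Integration over $L$ gives the logarithmic bound. ■

We now apply this to an empty ball. Let $k=\max(1+2q,\,3q)$.

*Lemma 4:* Let $\Phi$ be swirling. There is a ball $B_1\subset\Omega$ such that, for every Delaunay tetrahedralization and every open ball $B\subset B_1$ of small radius $\ell$ containing no vertex,
$$\frac1{|B|}\int_Bw^q\gtrsim\Big(\frac{\ell}{\log(1/\ell)}\Big)^k .$$

*Proof:* The velocity $v=b\circ\Lambda$ has the gradient $D_mv=Db\,(I+tDb)^{-1}$. Choose a closed ball $B_1$ on which this matrix has non-real eigenvalues. For each $x_0=(m_0,t_0)\in B_1$, a linear map $P$ conjugates $D_mv(x_0)$ to multiplication by $\mu+i\omega$. Here $P^{\pm1}$, $\mu$ and $\omega^{\pm1}$ are uniformly bounded.

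Let $x_0$ lie in the ball concentric with $B$ of radius $\ell/2$. Put $\theta=c\ell$ with a small constant $c$, and let $L=\log(1/\theta)$ and $W=\theta/L^2$. We use the affine coordinates
$$(\zeta,s)\mapsto\big(m_0+s\,v(x_0)+WP\zeta,\ t_0+s\big).$$
For $\zeta\in\mathbb D_4$, the trajectory through $(\zeta,0)$ has position $\lambda_\pm\zeta+O(\theta W)$ at time $s=\pm\theta$.

Suppose that $w\le W$ at $(\zeta,0)$, and let $T$ contain this point. In the original coordinates, each point of $T$ is within $O(w)$ of the position of this trajectory at the same time. A vertex of $T$ with $|s|\le\theta$ would therefore lie in $B$, which is impossible.

Grouping the earlier and the later vertices of $T$, we find a segment in $T$ through $(\zeta,0)$ that reaches both times $\pm\theta$. The function $\Psi$ of Section II is affine on it. So the segment hypothesis of Lemma 3 holds with
$$e=C(w/W+\theta W).$$
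Since $\theta W=\theta^2/L^2$, that lemma yields
$$\int_{\mathbb D_4}\min(w/W,\theta)\,d\zeta\gtrsim\theta^2/L. \tag{11}$$
If $\Psi$ is affine on $\mathbb D_1\times\{0\}$, the lemma does not apply. But then this disc lies in one tetrahedron, so $w\gtrsim W$ on it, and (11) holds as well.

For $q\le1$, use $\min(w/W,\theta)\le\theta^{1-q}(w/W)^q$. For $q>1$, use Jensen's inequality. In both cases $\int_{\mathbb D_4}w^q\,d\zeta\gtrsim(\theta/L)^k$. The same bound follows for the mean of $w^q$ over the disc of radius $CW$ about $x_0$ in the plane $t=t_0$. Integration over $x_0$ completes the proof. ■

*Proposition 2:* If $\Phi$ is swirling, then
$$E_N^{\mathcal D}\gtrsim(N\log N)^{-q/(2+q/k)}.$$

*Proof:* Let $\|f_*-f_N\|_{L^2}^2=h^q$, where we may assume that $h$ is small. Lemma 2 gives $\int w^q\lesssim h^q$. Put $\ell=C_1h^{q/k}\log(1/h)$, and let $B_2$ be concentric with $B_1$ and of half its radius.

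A point $x\in B_2$ with $d(x)\ge2\ell$ lies in a closed circumball of radius at least $\ell$. Hence it lies in the closure of an empty ball of radius $\ell$, which is contained in $B_1$. Apply Lemma 4 to a maximal disjoint family of such balls. It follows that these points $x$ have volume
$$\lesssim h^q\big(\log(1/\ell)/\ell\big)^k\lesssim C_1^{-k}.$$
For large $C_1$, half of $B_2$ therefore satisfies $d<2\ell$ and $w\lesssim h$. Now (3) gives
$$N\gtrsim h^{-2-q/k}/\log(1/h).$$
In particular $\log(1/h)\lesssim\log N$, and the claim follows. ■

### C. Construction of Delaunay Tetrahedralizations

We fill most of $\Omega$ with empty balls, cut the balls into thin pieces along the trajectories, and turn the pieces into Delaunay cells. The number of vertices is governed by the exposed area of the balls, so we first make this area small.

A *slab* of radius $r$ with axis $\xi$ is the union $P$ of the open balls of radius $r$ about the points of a grid $\mathcal C$. The grid is square, has spacing at most $r/10$, and fills a square orthogonal to $\xi$.

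The centre nearest to a point is within $r/10$ of its projection to this square. Thus, if $\operatorname{dist}(x_0,\mathcal C)\ge r/2$, the gradient of $\operatorname{dist}(\cdot,\mathcal C)$ stays within $45^\circ$ of a fixed vector on the ball of radius $r/20$ about $x_0$. So $\partial P$ is locally a Lipschitz graph, and the following hold with absolute constants.

- (P1) Within any ball of radius $r$, the boundary $\partial P$ is covered by $O((r/s)^2)$ balls of radius $s\le r$.
- (P2) $\operatorname{dist}(x,\partial P)\lesssim r-\operatorname{dist}(x,\mathcal C)$ for $x\in P$.

*Lemma 5:* For each $\delta>0$ there is a slab $P_\delta$ with the following property. Let $Q$ be a cube of side $\ell\le1$, let $\xi$ be a unit vector, and let $0<h\le\ell$. Then there are finitely many similar copies $P_j$ of $P_\delta$, with axis $\xi$, radii $r_j\ge h$ and disjoint closures in the interior of $Q$, such that
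$$\sum_jr_j^2\lesssim\ell^2h^{-\delta},$$
and the $h$-neighbourhood of $Q\setminus\bigcup_jP_j$ has volume $O(\ell^2h^{1-\delta})$.

*Proof:* Consider first a unit cube with $\xi$ as its vertical direction. Take a large integer $M$ and a small $\varepsilon>0$. Place $M$ slabs of radius $1/(2M)-\varepsilon$ at the heights $(i-\frac12)/M$, with grids of spacing at most $\varepsilon$ filling $[1/M,1-1/M]^2$. Every uncovered point is within $1/M$ of a vertical side, or within $2\varepsilon$ of a height $i/M$.

Call the maximal closed dyadic subcubes that miss the closed slabs the *children* of the cube. A child of side $s$ has $s=O(1/M)$ and lies within $O(s)$ of a slab boundary. By (P1), only $O(s^{-2})$ children of side $s$ come within $1/M$ of the vertical sides. The others have $s\le4\varepsilon$, and there are $O(Ms^{-2})$ of them. These constants are absolute. Hence
$$\sum_{\text{children}}s^{2+\delta}\le C_\delta\big(M^{-\delta}+M\varepsilon^\delta\big)\le\tfrac12,$$
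if we choose first $M$ and then $\varepsilon$.

Now cover the interior of $Q$ by the maximal cubes of a dyadic grid aligned with $\xi$ that lie in $Q$. Repeat the above pattern in these cubes, in their children, and so on. Over all generations, we have $\sum s^{2+\delta}\lesssim\ell^{2+\delta}$.

Keep the slabs of radius at least $h$. This gives the first bound. Every uncovered point is within $O(h)$ of $\partial Q$ or of the boundary of a kept slab, so (P1) gives the second. ■

*Proposition 3:* Let $\delta>0$, and let $1/h$ and $1/\ell$ be integers, with $h$ small. Suppose that

(i) $\Phi$ is a translation and $\ell=1$, or

(ii) $\Phi$ is any motion and $\ell\asymp\sqrt h$, or

(iii) $\Phi$ is inertial, $\beta\le1/2$ and $\ell\asymp h^{q/(1+2q)}$.

Then there is a set $Y$ with $\operatorname{conv}Y=\Omega$ and $|Y|\lesssim h^{-2-\delta}\ell^{-1}$ such that the interpolant of every moving image, over every Delaunay tetrahedralization of $Y$, satisfies $\|f-f_N\|_{L^2}^2\lesssim h^q$.

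*Proof:* Divide $\Omega$ into cubes of side $\ell$. Apply Lemma 5 in each cube, with $\xi$ tangent to the trajectory through its centre. Let $Z$ be the part of $\Omega$ not covered by the slabs $P_j$.

Let $Y_0$ consist of $h\mathbb Z^3\cap\partial\Omega$ and a maximal $h$-separated set of points of $\Omega$ outside the closed slabs. Every point of $Z$ is within $h$ of $Y_0$, and $|Y_0|\lesssim h^{-2-\delta}\ell^{-1}$.

*Step 1: Cutting one ball.* Let $B$ be a ball of a slab, with centre $c$ and radius $r$. Use orthonormal coordinates $(y_1,y_2,z)$ centred at $c$, with $z$ along $\xi$. The Voronoi region of $c$ in $\mathcal C$ meets $[-r,r]^3$ in a box $S_0\times[-r,r]$, where the sides of $S_0$ are comparable to $r$. The intersections of the balls with their boxes tile the slab.

In case (iii), the trajectory through $(y,0)$ is a line $z\mapsto(y+z\,v(y),z)$, where $|v|\lesssim\ell$ and $v$ has Lipschitz constant $O(1)$. In cases (i) and (ii), put $v=0$. In all cases, $\Lambda$ varies by $O(h)$ along these lines for $|z|\le r$; in case (ii) this follows from $\ell^2\lesssim h$.

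We subdivide $S_0$ dyadically. A rectangle $S$ of level $j$ has *size* $s=2^{-j}r$ and centre $y_S$. It carries a convex region $R_S\subset\{|z|\le r\}$, bounded by four *walls* of the form $y_i=\text{const}+z\cdot\text{slope}$ through its sides. The walls of $S_0$ have slope zero. To split $S$, we cut $R_S$ by the two planes
$$y_i=y_{S,i}+z\,v_i(y_S),\qquad i=1,2.$$
We split $S$ if and only if $s\ge h$ and, for each of its walls, $r\,|\text{slope}-v_i(y_S)|$ is at most a quarter of the shorter side of $S$.

This rule keeps opposite walls apart for $|z|\le r$, so all cross-sections remain rectangles. It also ensures that each $R_S$ lies within $O(s)$ of the line through $(y_S,0)$. The leaves of the subdivision have $s\ge h/2$. Thus there are $O((r/h)^2)$ leaves, and
$$\operatorname{diam}\Lambda(R_S)\lesssim s,\qquad|R_S|\lesssim rs^2. \tag{12}$$

Leaves of size $s\ge h$ occur only in case (iii). Such a leaf has a wall with $r\,|\text{slope}-v_i(y_S)|\gtrsim s$. If this wall arose from splitting an ancestor of size $s'$, the slope difference is $O(s')$, and hence $O(\ell s'/r)$. For a wall of $S_0$, the last bound holds with $s'=r$.

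So $s'\gtrsim s/\ell$, and $S$ touches one of $O(\ell r/s)$ coarse grid lines. Consequently,
$$s\lesssim\ell r,\quad\text{and there are }O(\ell r^2/s^2)\text{ leaves of size }s. \tag{13}$$

*Step 2: Making the leaves Delaunay cells.* Shift the walls of each leaf inward by a tiny amount. Let $V_S$ be the set of at most eight points where the four long edges of the shrunken region meet $\partial B$. These points lie in the interior of the Voronoi region of $c$, and so outside the closures of all other balls.

Define the *core* of $S$ as $\{x\in R_S:|x-c|\le r-Cs\}$, with a large constant $C$. The cross-section through a point of the core has its four corners in $B$. Therefore $\operatorname{conv}V_S$ contains the core, up to an arbitrarily small volume.

We next use lexicographic heights, a standard device for regular refinements (see [2], and [10] for hierarchies of regular subdivisions). At a split by the planes $g_1=0$ and $g_2=0$, assign to each child the affine function $\pm g_1\pm g_2$ that equals $|g_1|+|g_2|$ on it. Let $L_S$ be the sum of these functions along the path to the leaf $S$, with weight $\varepsilon_0^j$ at level $j$. For small $\varepsilon_0$, the first split separating two leaves dominates, so that
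$$L_S>L_{S'}\ \text{ on }V_S\quad\text{for all leaves }S'\ne S. \tag{14}$$

For small $\varepsilon>0$, consider the closed balls
$$B_S=\{x:|x-c|^2-r^2\le\varepsilon L_S(x)\}.$$
Move the points of $V_S$ radially onto $\partial B_S$, obtaining $V_S'$. By (14), the moved points lie outside every other $B_{S'}$. By continuity, they also lie outside the perturbed copies of all other balls, and $Y_0$ meets no $B_S$.

Let $Y$ be the union of $Y_0$ and the sets $V_S'$ of all balls. By Lemma 5, it has the stated size. We have $Y\cap B_S=V_S'\subset\partial B_S$. So $\operatorname{conv}V_S'$, if three-dimensional, is a union of tetrahedra in every Delaunay tetrahedralization of $Y$.

By (12), $|f-f_N|^2\lesssim s^q$ on the core of $S$, outside a set of arbitrarily small volume. That set is negligible, because $|f-f_N|\lesssim1$ everywhere.

*Step 3: The error outside the cores.* Let $x=\sum_i\lambda_iy_i$ lie in a Delaunay tetrahedron with vertices $y_i$, circumcentre $c_T$ and circumradius $r_T$. Put
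$$\pi(x)=\sum_i\lambda_i|y_i-x|^2=r_T^2-|x-c_T|^2 .$$
Hölder continuity and Jensen's inequality give $|f-f_N|^2\lesssim\pi^\beta$.

If $c_T\in Z$, then $r_T\le h$, and so $\pi(x)\le h^2$. If $c_T\notin\Omega$, let $c'$ be its nearest point in $\Omega$. The smallest face of $\Omega$ containing $c'$ contains a point of $Y_0$ within $h$ of $c'$. Thus $r_T^2\le|c_T-c'|^2+h^2$, and again $\pi(x)\le h^2$.

Otherwise $c_T$ lies in a slab $P_j$. Then $r_T\le\operatorname{dist}(c_T,\partial P_j)+h\le2r_j$, and $x$ is within $h$ of $P_j$. Since the circumball is empty,
$$\pi(x)\le2r_T\big(r_T-|x-c_T|\big)\le4r_j\big(\operatorname{dist}(x,Z)+h\big). \tag{15}$$

If $\operatorname{dist}(x,Z)\le h$ in this last case, then $x$ is within $h$ of $\partial P_j$. So all points within $h$ of $Z$ contribute a squared error
$$\lesssim h^q+\sum_jr_j^2h\,(r_jh)^\beta\lesssim h^q\Big(1+\sum_jr_j^3\Big)\lesssim h^q .$$

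If $\operatorname{dist}(x,Z)>h$, the slab in (15) is the one containing $x$. For such a point in $R_S\cap B$ but outside the core, (P2) gives $\pi(x)\lesssim rs$.

*Step 4: Summation.* In one ball, the leaves of size less than $h$ contribute
$$\lesssim r^3h^q+r^2h\,(rh)^\beta\lesssim r^3h^q .$$

Consider now a leaf of size $s\ge h$, so that $\beta\le1/2$. A line meets the $O(s)$-neighbourhood of $\partial B$ in a set of length $O(\sqrt{rs})$. Hence the part of $R_S\cap B$ outside the core has volume $O(s^2\sqrt{rs})$. The leaf contributes
$$\lesssim rs^{2+q}+s^2\sqrt{rs}\,(rs)^\beta\lesssim rs^{2+q}.$$
By (13), the sum over all these leaves is
$$\lesssim\ell r^3(\ell r)^q\lesssim r^3\ell^{1+2q}\lesssim r^3h^q .$$
Each slab consists of $O(1)$ balls, and $\sum_jr_j^3\lesssim1$. This completes the proof. ■

For $\beta\le1/2$ we have $k=1+2q$, so Propositions 2 and 3(iii) give the same exponent. For $\beta>1/2$ we have $q/k=1/3$. Together with Proposition 1, this proves our main result.

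*Theorem 1:* Let $0<\beta<1$, let $\Phi$ be a motion, and let Delaunay ties be broken as in Section II.

(a) If $\Phi$ is inertial, then $E_N\asymp N^{-\beta}$. If it is a translation, then $E_N^{\mathcal D}=N^{-\beta+o(1)}$.

(b) If $\Phi$ is swirling and $\beta\le1/2$, then for every $\delta>0$,
$$(N\log N)^{-\rho}\lesssim E_N^{\mathcal D}\lesssim N^{-\rho+\delta},\qquad\rho=\frac{\beta(4\beta+1)}{5\beta+1}.$$

(c) If $\Phi$ is swirling and $\beta>1/2$, then $E_N^{\mathcal D}\gtrsim(N\log N)^{-6\beta/7}$.

(d) If $\Phi$ is accelerated, then $E_N\asymp N^{-4\beta/5}$ and $E_N^{\mathcal D}=N^{-4\beta/5+o(1)}$.

All upper bounds are attained by interpolation at points that do not depend on the image. All lower bounds hold for the single image $F_*$, with arbitrary spline coefficients. □

## IV. An Example and Remaining Cases

Let $\beta=1/2$ and $0<\varphi<\pi$. The linear morph
$$\Phi_t(a)=(1-t)a+te^{i\varphi}a$$
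is swirling, however small $\varphi$ is. Its squared error is of order $N^{-1/2}$ for conformal tetrahedralizations and $N^{-3/7+o(1)}$ for Delaunay tetrahedralizations. The rigid rotation $\Phi_t(a)=e^{it\varphi}a$ has the same first and last frames, but it is accelerated, and both exponents are $2/5$.

For the morph, matching a conformal mesh with $N$ vertices takes $N^{7/6+o(1)}$ Delaunay vertices in the worst case. The mesh of Proposition 1 has $O(N)$ tetrahedra, so its connectivity can be listed in $O(N\log N)$ bits. Asymptotically, the additional vertices outnumber the connectivity bits that the Delaunay condition saves.

Two Delaunay exponents remain undetermined. For swirling motions with $\beta>1/2$, Theorem 1 proves a loss of order but does not give its exact size. For inertial motions that are neither translations nor swirling, we have only the upper bounds of Proposition 3 and the lower bound $N^{-\beta}$.
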